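# The Exact Price of an Unknown Divergence in PAC-Bayesian Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain adaptation bound of Germain, Habrard, Laviolette and Morvant (2016) trades the voters' disagreement on the target against their joint error on the source. The trade-off is set by a divergence that cannot be estimated without target labels, and their algorithm treats it as a hyperparameter. We ask how much of the guarantee survives when this hyperparameter must be chosen without those labels. If the source support contains the target support, a randomized choice has Gibbs risk at most $16/15$ times the optimally tuned sup-ratio bound. If the order of the divergence and the mass outside the support are also unknown, the factor is $(1+\sqrt2)/2$. For majority votes, the usual factor $2$ is kept with no further loss. All three constants are optimal. We attain them from finite samples, with a fast remainder and without covariate shift or density estimation, and we specialize the result to linear classifiers. Reverse validation, in contrast, can lose an unbounded factor.

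## 1. Introduction

In unsupervised domain adaptation, target labels are missing at validation time as well as at training time. An algorithm derived from a risk bound inherits that bound only if its hyperparameters are set correctly, and the correct setting often depends on the missing labels.

The PAC-Bayesian analysis of Germain et al. (2016; 2020) isolates this difficulty in one number. It bounds the target Gibbs risk by half the target disagreement plus $\beta_\infty$ times the source joint error, where $\beta_\infty$ is the largest ratio between the *joint* target and source distributions. Their algorithm DALC replaces $\beta_\infty$ by a hyperparameter, which is tuned by reverse validation. The support for this step is experimental. More data cannot reveal $\beta_\infty$, because two targets with the same inputs may have different divergences and call for different posteriors.

In this paper, we determine the smallest factor that a learner must lose against an oracle who knows the divergence and minimizes the bound. To our knowledge, this question has not been asked before. We obtain three answers.

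* In the setting of DALC, where the ratio is bounded and no target mass lies outside the source support, the factor for the Gibbs risk is exactly $16/15$.
* Against all the divergences $\beta_q$ at once, with the mass outside the support as an additive term, it is exactly $(1+\sqrt2)/2$.
* For majority votes, the oracle's guarantee is twice the bound, and the learner obtains this same guarantee.

The upper bounds hold for every family of candidate posteriors, such as the outputs of a grid search. The learner only draws one candidate from a distribution that it computes from the available data.

Exact constants matter here. Ordinary source validation already gives a majority vote whose risk is at most four times the bound. A selection rule that lost a factor two against the oracle would therefore erase the whole guaranteed benefit of adaptation.

Section 2 fixes the notation and Section 3 recalls the bound. Section 4 establishes the three constants, and Section 5 relates them to earlier work. Section 6 gives a finite-sample selection rule, which Section 7 applies to DALC. One elementary inequality is proved in the supplementary material.

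## 2. Unsupervised Domain Adaptation Setting

Let $\mathcal S$ and $\mathcal T$ be the source and target distributions on $X\times\{0,1\}$, with marginals $\mathcal S_X$ and $\mathcal T_X$. A *stochastic classifier* is a measurable function $f:X\to[0,1]$ that gives the probability of predicting $1$. Its risk on a domain $\mathcal D$ is $R_{\mathcal D}(f)=\mathbf E_{\mathcal D}|f(x)-y|$, which is affine in $f$.

**Voters and posteriors.** For a posterior $\rho$ on a set $\mathcal H$ of voters $h:X\to\{0,1\}$, put $p_\rho(x)=\mathbf E_{h\sim\rho}h(x)$. The Gibbs classifier is $G_\rho=p_\rho$, and the majority vote is $B_\rho=\mathrm I[p_\rho>1/2]$. The expected disagreement and the expected joint error are
$$
d_{\mathcal D_X}(\rho)=2\,\mathbf E_{\mathcal D_X}\,p_\rho(1-p_\rho),\qquad e_{\mathcal D}(\rho)=\mathbf E_{\mathcal D}\,(p_\rho(x)-y)^2 .
$$
They satisfy $R_{\mathcal D}(G_\rho)=\frac12d_{\mathcal D_X}(\rho)+e_{\mathcal D}(\rho)$ (Lacasse et al., 2006).

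**Selection rules.** Given a family $\mathcal Q$ of posteriors, a selection rule returns a distribution $\nu$ on $\mathcal Q$ without seeing target labels. We measure the target risk on average over $\rho\sim\nu$. For Gibbs classifiers, this is the Gibbs risk of the single posterior $\mathbf E_{\rho\sim\nu}\,\rho$.

## 3. The Previous Bound and Its Hyperparameter

Let $w$ be the density of the part of $\mathcal T$ that is absolutely continuous with respect to $\mathcal S$. Let $\bar\eta$ be the mass of the singular part, which we call the mass outside the source support. The domains' divergence is $\beta_q=\|w\|_{L^q(\mathcal S)}$. Let $\eta$ be $\bar\eta$ times the worst risk of a voter on the normalized singular part.

**Theorem 1** (Germain et al., 2016, Theorem 3). *For $q\in(1,\infty]$ with $\beta_q<\infty$, and for every posterior $\rho$,*
$$
R_{\mathcal T}(G_\rho)\le \tfrac12d_{\mathcal T_X}(\rho)+\beta_q\,e_{\mathcal S}(\rho)^{1-1/q}+\eta .
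$$

The risk of $B_\rho$ is at most twice this bound. DALC takes $q=\infty$ and neglects $\eta$. It minimizes a regularized empirical version of
$$
U_\lambda(\rho)=\tfrac12d_{\mathcal T_X}(\rho)+\lambda\,e_{\mathcal S}(\rho),
$$
where the hyperparameter $\lambda$ stands for $\beta_\infty$.

Our upper bounds use $\bar\eta$ in place of $\eta$. Both vanish when the source support contains the target support. If $\mathcal H$ is closed under negation, then $\eta\le\bar\eta\le2\eta$.

**One family for all orders.** To treat all values of $q$ together, we use the hockey-stick divergence
$$
\Delta_\lambda(\mathcal T)=\sup_A\,\{\mathcal T(A)-\lambda\mathcal S(A)\}=\mathbf E_{\mathcal S}(w-\lambda)_++\bar\eta,\qquad \lambda\ge0 .
$$
In particular, $\Delta_{\beta_\infty}(\mathcal T)=\bar\eta$. We need two standard facts.

**Lemma 2.** *(a) If $0\le g\le M$, then $\mathbf E_{\mathcal T}\,g\le\lambda\,\mathbf E_{\mathcal S}\,g+M\Delta_\lambda(\mathcal T)$.*

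*(b) If $e\ge0$, $q\in(1,\infty]$ and $\beta_q<\infty$, then $\inf_{\lambda\ge0}\{\lambda e+\Delta_\lambda(\mathcal T)\}\le\beta_q\,e^{1-1/q}+\bar\eta$.*

*Proof.* For (a), integrate $\mathcal T(g>u)\le\lambda\mathcal S(g>u)+\Delta_\lambda(\mathcal T)$ over $u\in[0,M]$. For (b) with $q=\infty$, take $\lambda=\beta_\infty$. For finite $q$, take $\lambda=(1-1/q)a$ with $a>0$. Young's inequality gives $(w-\lambda)_+\le w^q/(qa^{q-1})$. The infimum over $a$ of $(1-1/q)ae+\beta_q^q/(qa^{q-1})$ is $\beta_qe^{1-1/q}$. ∎

## 4. The Price of an Unknown Divergence

We treat three regimes together. Each specifies the classifier $f_\rho$ deployed for a posterior $\rho$, two constants $C\le M$, and a probability density $\omega$ on $[0,1]$. Put $\kappa=3-2\sqrt2$.

| Regime | $f_\rho$ | $C$ | $M$ | $\omega$ |
|---|---|---|---|---|
| I | $G_\rho$ | $16/15$ | $31/15$ | $14/15$ on $[0,\frac12]$, then $16/15$ |
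| II | $G_\rho$ | $(1+\sqrt2)/2$ | $C$ | $0$ on $[0,\kappa]$, then $C$ |
| III | $B_\rho$ | $2$ | $2$ | $1$ |

**Theorem 3.** *Fix a regime, a source $\mathcal S$, a marginal $\mathcal T_X$, a nonempty family $\mathcal Q$ of posteriors, and $\varepsilon>0$. There is a finitely supported distribution $\nu$ on $\mathcal Q$ such that, for every target $\mathcal T$ with marginal $\mathcal T_X$,*
$$
\mathbf E_{\rho\sim\nu}R_{\mathcal T}(f_\rho)\ \le\ \inf_{\rho\in\mathcal Q,\ \lambda\ge0}\big\{C\,U_\lambda(\rho)+M\Delta_\lambda(\mathcal T)\big\}+\varepsilon .
$$
*If $\mathcal Q$ is finite, one may take $\varepsilon=0$.*

The distribution $\nu$ is chosen before the target labels, and hence without knowing any $\beta_q$ or $\bar\eta$. Lemma 2(b) gives the announced statements.

**Corollary 4.** *Let $\mathcal Q$ be finite, and let*
$$
\mathrm{Opt}(\mathcal T)=\inf\big\{\tfrac12d_{\mathcal T_X}(\rho)+\beta_q\,e_{\mathcal S}(\rho)^{1-1/q}+\bar\eta\big\},
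$$
*where the infimum is over $\rho\in\mathcal Q$ and $q\in(1,\infty]$ with $\beta_q<\infty$. The distributions $\nu$ of the three regimes satisfy, respectively,*
$$
\begin{aligned}
\mathbf E_{\nu}R_{\mathcal T}(G_\rho)&\le\tfrac{16}{15}\,\min_{\rho\in\mathcal Q}U_{\beta_\infty}(\rho)\quad\text{if }\bar\eta=0\text{ and }\beta_\infty<\infty,\\
\mathbf E_{\nu}R_{\mathcal T}(G_\rho)&\le\tfrac{1+\sqrt2}{2}\,\mathrm{Opt}(\mathcal T),\\
\mathbf E_{\nu}R_{\mathcal T}(B_\rho)&\le2\,\mathrm{Opt}(\mathcal T).
\end{aligned}
$$

**Reweighting by rank.** By the minimax theorem, it will suffice to answer an adversary who announces a distribution $\mu$ over scenarios. Each scenario has a target, a level $\lambda_j$ and a competing posterior $\rho_j$. Our answer is to play the adversary's own posteriors, tilted towards those of higher level.

Sort the scenarios so that $\lambda_1\le\dots\le\lambda_n$. Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of lengths $\mu_1,\dots,\mu_n$, and set
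$$
\nu_j=\int_{I_j}\omega. \tag{1}
$$

The constants come from an inequality about a single input. Write
$$
\ell(\tau,p)=\tau+p-2\tau p,\qquad e_s(p)=s(1-p)^2+(1-s)p^2 .
$$
These are the Gibbs risk and the joint error of a vote $p$ when the label is $1$ with probability $\tau$ and $s$, respectively. Say that $f$ is *admissible* for $p$ if $f=p$ (Regimes I and II), or if $f\in\{0,1\}$ and $|f-p|\le\frac12$ (Regime III).

**Lemma 5.** *Let $s\in(0,1)$. Let $\gamma:[0,1]\to[0,\infty)$ be nondecreasing, and let $p,f:[0,1]\to[0,1]$ be measurable, with $f$ admissible for $p$ everywhere. Define*
$$
\tau=\begin{cases}1-\gamma(1-s)&\text{if }\gamma<1,\\ \min(1,\gamma s)&\text{if }\gamma\ge1,\end{cases} \tag{2}
$$
*and put $\bar\tau=\int\tau$ and $\bar f=\int\omega f$. Then*
$$
\ell(\bar\tau,\bar f)\le\int_0^1\Big(C\big[p(1-p)+\gamma\,e_s(p)\big]+M(1-\gamma)_+\Big).
$$

The proof is in the supplementary material.

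**Splitting the error.** Theorem 1 splits the error of one posterior into a label-free part and a part charged to the source. The next lemma does the same for the mixture (1), with one split for each scenario. It involves no distribution on $X$, which is why density estimation will not be needed.

**Lemma 6.** *Let $0\le\lambda_1\le\dots\le\lambda_n$, let $\mu$ be a probability vector, and let $\nu$ be given by (1). Let $f_j$ be admissible for $p_j\in[0,1]$, and put $\bar f=\sum_j\nu_jf_j$. There are numbers $\phi_j\in[\max(\bar f,1-\bar f)-M,\ 1]$ such that, with*
$$
g_j(y)=\big(|\bar f-y|-\phi_j\big)_+\in[0,M],
$$
*we have*
$$
\sum_j\mu_j\phi_j\le C\sum_j\mu_j\,p_j(1-p_j), \tag{3}
$$
$$
\sum_j\mu_j\lambda_j\,g_j(y)\le C\sum_j\mu_j\lambda_j\,(p_j-y)^2\qquad\text{for }y=0\text{ and }y=1. \tag{4}
$$

*Proof.* Exchanging the labels if necessary, assume $\bar f\le\frac12$. Let $F$, $F_0$ and $F_1$ be the left side minus the right side in (3) and in the two cases of (4). These are continuous convex functions of $\phi$ on a compact box. By the minimax theorem, it suffices to show that every convex combination of them has a nonpositive minimum. This minimum is continuous in the coefficients, so we may take them strictly positive. After rescaling, the combination is
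$$
F+\sigma sF_1+\sigma(1-s)F_0,\qquad \sigma>0,\quad s\in(0,1).
$$
Put $\gamma_j=\sigma\lambda_j$, define $\tau_j$ by (2), and choose
$$
\phi_j=\begin{cases}1-\bar f-M&\text{if }\gamma_j<1,\\ \bar f&\text{if }1\le\gamma_j<1/s,\\ 1-\bar f&\text{if }\gamma_j\ge1/s.\end{cases}
$$
These values lie in the box because $M\ge1$. In each case, substitution gives
$$
\phi_j+\gamma_js\,g_j(1)+\gamma_j(1-s)\,g_j(0)=\ell(\tau_j,\bar f)-M(1-\gamma_j)_+ .
$$
The combination therefore equals
$$
\ell\Big(\sum_j\mu_j\tau_j,\ \bar f\Big)-\sum_j\mu_j\Big(C\big[p_j(1-p_j)+\gamma_je_s(p_j)\big]+M(1-\gamma_j)_+\Big).
$$
This is nonpositive by Lemma 5, applied to the step functions with values $\gamma_j,p_j,f_j$ on $I_j$. ∎

We always take the solution $\phi$ of least Euclidean norm. It is a semialgebraic, hence measurable, function of $(\mu,p,f)$.

*Proof of Theorem 3.* Consider first finitely many triples $(\mathcal T_j,\rho_j,\lambda_j)$, sorted by $\lambda_j$, where each $\mathcal T_j$ has marginal $\mathcal T_X$. Given $\mu$, apply Lemma 6 at each $x$ with $p_j=p_{\rho_j}(x)$ and $f_j=f_{\rho_j}(x)$. The weights $\nu_j$ do not depend on $x$, so $\bar f$ is a mixture of the $f_{\rho_j}$. Since $|\bar f(x)-y|\le\phi_j(x)+g_j(x,y)$, Lemma 2(a) gives
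$$
R_{\mathcal T_j}(\bar f)\le\mathbf E_{\mathcal T_X}\phi_j+\lambda_j\mathbf E_{\mathcal S}\,g_j+M\Delta_{\lambda_j}(\mathcal T_j).
$$
Average over $\mu$, integrate (3) under $\mathcal T_X$, and integrate (4) under $\mathcal S$. We obtain
$$
\sum_j\mu_j\Big[R_{\mathcal T_j}(\bar f)-C\,U_{\lambda_j}(\rho_j)-M\Delta_{\lambda_j}(\mathcal T_j)\Big]\le0 .
$$
Every $\mu$ has such an answer. By the minimax theorem for finite games, a single mixture makes all the brackets nonpositive.

Now let $K$ be the closed convex hull of $\{f_\rho:\rho\in\mathcal Q\}$ in $L^2(\mathcal T_X)$. It is weakly compact. Each triple defines a closed convex subset $\{f\in K:R_{\mathcal T}(f)\le CU_\lambda(\rho)+M\Delta_\lambda(\mathcal T)\}$. We have shown that finitely many of these subsets always intersect, so some $f\in K$ belongs to all of them. Each $R_{\mathcal T}$ is $1$-Lipschitz on $K$, and $f$ is within $\varepsilon$ of a finite mixture. If $\mathcal Q$ is finite, $f$ is itself a mixture. ∎

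**Optimality.** The first two lower bounds hold even if the learner knows $\mathcal S$ and $\mathcal T_X$ exactly and may return a posterior outside $\mathcal Q$.

**Theorem 7.** *None of the three constants in Corollary 4 can be decreased. For the second one, this remains true when $q=\infty$ is known.*

*Proof.* *The constant $16/15$.* Take a single input and the two constant voters. Let the source label be $1$ with probability $1/3$, and let $\mathcal Q$ consist of the votes $p=0$ and $p=1/4$.

* For $\mathcal T_1=\mathcal S$, we have $\beta_\infty=1$, and $p=0$ gives $U_1=1/3$.
* For the target $\mathcal T_2$ whose label is always $1$, we have $\beta_\infty=3$, and $p=1/4$ gives $U_3=\frac3{16}+\frac{11}{16}=\frac78$.

The mixture $\frac34\mathcal T_1+\frac14\mathcal T_2$ has a uniform label. Hence every stochastic classifier satisfies
$$
\tfrac34R_{\mathcal T_1}(f)+\tfrac14R_{\mathcal T_2}(f)=\tfrac12=\tfrac{16}{15}\big(\tfrac34\cdot\tfrac13+\tfrac14\cdot\tfrac78\big).
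$$

*The constant $(1+\sqrt2)/2$.* Let $X=\{0,\dots,n\}$ with $n$ large, let $h_i(x)=\mathrm I[x=i]$ for $i\in X$, and put $b=1+\sqrt2$. The point $0$ has source mass $n^{-3/2}$ and target mass $b/n$. Both marginals are uniform on the other points. All labels are $0$ under $\mathcal S$ and $\mathcal T_1$, while $\mathcal T_2$ changes the label of the point $0$ to $1$.

* For $\mathcal T_1$, we have $\beta_\infty=b\sqrt n$ and $\bar\eta=0$. The uniform posterior on $h_1,\dots,h_n$ has bound at most $1/n+bn^{-3/2}$.
* For $\mathcal T_2$, we have $\beta_\infty\le1$ and $\eta=\bar\eta=b/n$. The point mass at $h_0$ has bound at most $n^{-3/2}+b/n$.

A posterior with weight $a$ on $h_0$ has risks $(1+a(b-1)+o(1))/n$ and $((1-a)(1+b)+o(1))/n$. Their ratios to these two bounds are $1+\sqrt2a+o(1)$ and $\sqrt2(1-a)+o(1)$, uniformly in $a$. The sum of the ratios tends to $1+\sqrt2$.

*The constant $2$.* Let $\mathcal S=\mathcal T$ consist of one input with label $1$, and let $\mathcal Q$ contain only the vote $p=1/2$. The bound is $1/2$, and the majority vote has risk $1$. ∎

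**What the learner needs.** Three observations complete the picture.

**(i)** Randomization is necessary. In the first example, selecting $p=0$ loses a factor $8/7$ on $\mathcal T_2$, and selecting $p=1/4$ loses $5/4$ on $\mathcal T_1$.

**(ii)** Target inputs are necessary for any finite Gibbs constant. Take an even number $n$ of points with label $0$, a uniform source, and the voters $\mathrm I[x=i]$. If the target is uniform on half of the points, the uniform posterior on the other half has $U_{\beta_\infty}=4/n^2$. A posterior chosen without target data has risk at least $1/n$ for one such target.

**(iii)** With finite samples, assuming covariate shift does not lower $16/15$. Following an idea of Ben-David and Urner (2012), replace the input of the first example by $3n$ equally likely copies, a random third of which have label $1$. Let $\mathcal T_2$ be uniform on that third. The bounds are unchanged, and all three domains share a deterministic labeling. For fixed sample sizes, the total variation distance between the two laws of the data tends to $0$ as $n\to\infty$, because repeated inputs become unlikely.

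## 5. Comparison With Related Works

### 5.1. On reverse validation

Reverse validation (Bruzzone and Marconcini, 2010; Zhong et al., 2010) labels the target with the learned classifier and reruns the algorithm with the domains exchanged. It selects the hyperparameter whose reverse classifier has the least source risk. We examine it with known distributions, no regularization, and exact minimization of $U_\lambda$ over all posteriors.

**Proposition 8.** *For every $n\ge2$, there is a task with a common deterministic labeling, $\bar\eta=0$ and $\min_\rho U_{\beta_\infty}(\rho)\le3/(2n)$, with the following property. On every finite grid of positive hyperparameters that contains a sufficiently small one, reverse validation selects a majority vote of target risk $1/2$.*

*Proof.* Let $X=\{0,1,\dots,n,\star\}$, let all labels be $0$, and let $h_a(x)=\mathrm I[x=a]$ for $a\in X$. Put $\sigma=1/(n+3/2)$. The source gives mass $\sigma/2$ to $0$ and mass $\sigma$ to every other point. The target gives mass $1/2$ to $0$, mass $1/(2n)$ to each of $1,\dots,n$, and none to $\star$. Then $\beta_\infty=1/\sigma$, and the uniform posterior on $h_1,\dots,h_n$ has $U_{\beta_\infty}\le\frac1{2n}+\frac1n$.

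A minimizer $\rho_\lambda$ of $U_\lambda$ satisfies $U_\lambda(\rho_\lambda)\le\lambda\sigma/2$, by comparison with $h_0$. As $\lambda\to0$, every limit point has zero target disagreement, so it is a point mass. Its joint error is at most $\sigma/2$, so it is the point mass at $h_0$. Thus $B_{\rho_\lambda}=h_0$ for small $\lambda$.

Every majority vote equals some $h_a$ or the constant $0$, and the latter agrees with $h_\star$ on the target. So every majority vote agrees on the target with exactly one voter $h_a$. The reverse objective vanishes only at the point mass on this voter, and the reverse score is $R_{\mathcal S}(h_a)$. This score is smallest only for $a=0$, and $R_{\mathcal T}(h_0)=1/2$. ∎

If the grid also contains $\beta_\infty$, Corollary 4 gives risk at most $3/n$ from the same candidates.

### 5.2. On other selection rules

**Source validation.** We have $R_{\mathcal S}(B_\rho)\le4e_{\mathcal S}(\rho)$ (see Masegosa et al., 2020). When $\bar\eta=0$, the candidate majority vote of least source risk therefore has target risk at most $4\min_{\mathcal Q}U_{\beta_\infty}$. Regime III halves this constant.

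**Importance weighting and pseudo-labels.** The rules of Sugiyama et al. (2007) and You et al. (2019) rely on covariate shift and on an estimate of the density ratio. Given that ratio, Dinu et al. (2023) come asymptotically within a factor $2$ of the best linear aggregate in excess squared risk. Wang (2023) uses pseudo-labels to tune kernel ridge regression under covariate shift. These results compete with a risk, while ours competes with a risk bound, so they are not formally comparable. Ours allows the labeling to change and needs no density ratio.

**The balancing principle.** The closest work in purpose is that of Zellinger et al. (2021), which builds on Lepskii (1990). Under monotonicity and continuity conditions, it chooses the weight of a domain distance without target labels, by balancing the two parts of a target bound. Theorem 3 puts no condition on the candidates, and its constants are exact. We know of no earlier label-free tuning rule for a domain adaptation bound with a provably optimal constant.

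### 5.3. On the proof techniques

Blanc (2026) obtains optimal constants in robust learning from randomized hypotheses, by combining the minimax theorem with pointwise inequalities. We follow the same broad plan, and his detection functions play a role similar to our $\phi_j$ and $g_j$. Stavropoulos (2026) uses related ideas to sharpen additive discrepancy bounds. The parts specific to our problem are the reweighting (1) and Lemmas 5 and 6.

The algorithm below uses the Prod update with one learning rate per expert (Cesa-Bianchi et al., 2007; Gaillard et al., 2014). It is combined with an approachability argument in the style of Blackwell (1956) and with online-to-batch averaging.

## 6. Generalization Guarantees

Let $\rho_1,\dots,\rho_N$ be candidates obtained in any way from training data. We set aside independent validation samples $(x_t,y_t)_{t\le m}\sim\mathcal S^m$ and $(x'_t)_{t\le m}\sim\mathcal T_X^m$, with $m\ge10$.

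**The selection rule.** Fix a regime. An *expert* is a triple $j=(i,\lambda,k)$ with
$$
i\in\{1,\dots,N\},\qquad\lambda\in\{\tfrac1m,\tfrac2m,\dots,m\},\qquad k\in\{10,\dots,m\}.
$$
There are $n\le Nm^3$ experts, which we sort once by $\lambda$. Expert $j$ has the vote $p_j=p_{\rho_i}$, the classifier $f_j=f_{\rho_i}$, the learning rate $\theta_j=1/(5k(1+\lambda))$ and the initial weight $W_{1,j}=1$. For $t=1,\dots,m$:

1. Let $\mu_{t,j}$ be proportional to $\theta_jW_{t,j}$. Obtain $\nu_t$ from (1), and put $\bar f_t=\sum_j\nu_{t,j}f_j$.
2. Let $\phi_{t,j}(x)$ and $g_{t,j}(x,y)$ be given by Lemma 6 at the input $x$. Compute
$$
Y_{t,j}=\phi_{t,j}(x'_t)-Cp_j(x'_t)(1-p_j(x'_t)),\qquad Z_{t,j}=g_{t,j}(x_t,y_t)-C(p_j(x_t)-y_t)^2 .
$$
3. With $X_{t,j}=Y_{t,j}+\lambda_jZ_{t,j}$, set $W_{t+1,j}=W_{t,j}(1+\theta_jX_{t,j})$.

The output $\hat\nu$ is the distribution on candidates induced by $\frac1m\sum_t\nu_t$. Each round solves two convex quadratic programs with $O(n)$ variables, one at $x_t$ and one at $x'_t$. The rule has no tuning parameter.

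**Theorem 9.** *Let $\delta\in(0,1)$ and $L=\ln(N^2m^6/\delta)$. With probability at least $1-\delta$, for every target $\mathcal T$ with marginal $\mathcal T_X$, every $i\le N$ and every $\beta\ge0$,*
$$
\mathbf E_{\rho\sim\hat\nu}R_{\mathcal T}(f_\rho)\le\mathcal B+12\sqrt{\mathcal B\zeta}+70\,\zeta,
$$
*where $\mathcal B=C\,U_\beta(\rho_i)+M\Delta_\beta(\mathcal T)$ and $\zeta=(1+\beta)L/m$.*

*Proof.* We omit the indices $t,j$ when they are clear, and write $\epsilon=1/k$.

*Step 1: the total weight does not grow.* Since $\phi\in[\frac12-M,1]$, $g\in[0,M]$ and $C\le\min(2,M)$, we have $|Y|,|Z|\le M\le\frac52$. Hence $|\theta X|\le\frac12$, and the weights stay positive. By the Cauchy–Schwarz inequality,
$$
2\theta X^2\le2\theta(1+\lambda)(Y^2+\lambda Z^2)\le\epsilon\,(|Y|+\lambda|Z|). \tag{5}
$$
Inequalities (3) and (4) give $\sum_j\mu_{t,j}X_{t,j}\le0$ for every realization of the data. So $\sum_jW_{t,j}$ is nonincreasing, and $W_{m+1,j}\le n$ for all $j$.

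*Step 2: from the sample to the distributions.* Let $\mathbf E_t$ denote expectation given the rounds before $t$. For $z\ge-\frac12$ we have $1/(1+z)\le1-z+2z^2$. Therefore
$$
\mathbf E_t\frac1{1+\theta X_t}\le\exp\big(-\theta\,\mathbf E_t[X_t-2\theta X_t^2]\big).
$$
It follows that $W_{m+1}^{-1}\exp\big(\theta\sum_t\mathbf E_t[X_t-2\theta X_t^2]\big)$ has expectation at most $1$. Apply Markov's inequality, a union bound and Step 1. With probability at least $1-\delta$, every expert satisfies
$$
\frac1m\sum_t\mathbf E_t[X_t-2\theta X_t^2]\le\frac{\ln(n^2/\delta)}{\theta m}\le\frac{5k(1+\lambda)L}{m}. \tag{6}
$$
This event does not involve the target labels. We work on it from now on.

*Step 3: absorbing the variance.* Fix $\mathcal T$, $\beta$ and an expert $(i,\lambda,k)$. Write $U_\lambda=U_\lambda(\rho_i)$ and $\Delta=\Delta_\beta(\mathcal T)$, and put
$$
a=\frac1m\sum_t\mathbf E_{\mathcal T_X}\phi_t,\qquad b=\frac1m\sum_t\mathbf E_{\mathcal S}\,g_t,\qquad Q=a+\beta b+M\Delta .
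$$
Since $|\bar f_t(x)-y|\le\phi_t+g_t$, Lemma 2(a) shows that the risk to be bounded is at most $Q$. Also $g_t\ge(-\phi_t)_+$, so $|\phi_t|\le\phi_t+2g_t$. The same lemma gives
$$
\frac1m\sum_t\mathbf E_{\mathcal T_X}|\phi_t|\le Q+\beta b+M\Delta .
$$
The average of $\mathbf E_tX_t$ is $a+\lambda b-CU_\lambda$. By (5), the average of $2\theta\,\mathbf E_tX_t^2$ is at most $\epsilon\,(Q+(\lambda+\beta)b+M\Delta+CU_\lambda)$. Substituting into (6) gives
$$
(1-\epsilon)Q+\big[(1-\epsilon)\lambda-(1+\epsilon)\beta\big]b\ \le\ (1+\epsilon)(CU_\lambda+M\Delta)+\frac{5k(1+\lambda)L}{m}. \tag{7}
$$

Put $\chi=(1+\epsilon)/(1-\epsilon)\le11/9$. If $\chi\beta\le m$, choose the expert's level $\lambda$ in $[\chi\beta,\chi\beta+1/m]$. The term in $b$ is then nonnegative and can be dropped. Moreover,
$$
CU_\lambda\le\chi CU_\beta+\tfrac2m,\qquad1+\lambda\le\tfrac{11}9(1+\beta),\qquad\chi^2\le1+\tfrac5k .
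$$
Since $k\zeta\ge100/m$, inequality (7) yields
$$
\mathbf E_{\hat\nu}R_{\mathcal T}(f_\rho)\le\chi^2\mathcal B+\frac{2\chi}m+\frac{550}{81}k\zeta\le\Big(1+\frac5k\Big)\mathcal B+7k\zeta .
$$
If $k>m$ or $\chi\beta>m$, the last bound is trivial because $7k\zeta\ge1$. So it holds for every integer $k\ge10$. Taking $k=\max\big(10,\lceil\sqrt{5\mathcal B/(7\zeta)}\,\rceil\big)$ completes the proof. ∎

The remainder scales with the level $\beta$ of the comparison, although the rule is never told this level.

A term of order $\beta\ln N/m$ is unavoidable. To see this, let $d=\lfloor\log_2N\rfloor\ge1$ and $1\le\beta\le2m/d$. Give $d$ points source mass $1/(2m)$ and target mass $\beta/(2m)$ each, and put the remaining mass on a point with label $0$. Label the $d$ points uniformly at random, identically in both domains, and take the $2^d$ labelings as candidates. The correct candidate has $\mathcal B=0$. Each point is absent from the source sample with probability at least $1/2$, so every rule has expected risk at least $\beta d/(8m)$.

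## 7. Specialization to Linear Classifiers

Let $h_{\mathbf w}(x)=\mathrm I[\mathbf w\cdot x>0]$, and let $\rho_{\mathbf w}$ be the Gaussian posterior with mean $\mathbf w$ and identity covariance. Then $B_{\rho_{\mathbf w}}=h_{\mathbf w}$ and $2\,\mathrm{KL}(\rho_{\mathbf w}\|\rho_{\mathbf 0})=\|\mathbf w\|^2$.

Take training samples of sizes $m_s$ and $m_t$, with empirical joint error $\hat e$ and empirical disagreement $\hat d$. Fix $b,c>0$, and put $b'=b/(1-e^{-b})$ and $c'=c/(1-e^{-c})$. Corollary 5 of Germain et al. (2016) and a union bound show that, with probability at least $1-\delta$, all $\mathbf w$ satisfy
$$
d_{\mathcal T_X}(\rho_{\mathbf w})\le c'\Big[\hat d(\rho_{\mathbf w})+\frac{\|\mathbf w\|^2+\ln\frac2\delta}{m_tc}\Big],\qquad
e_{\mathcal S}(\rho_{\mathbf w})\le b'\Big[\hat e(\rho_{\mathbf w})+\frac{\|\mathbf w\|^2+\ln\frac2\delta}{m_sb}\Big]. \tag{8}
$$

**The oracle's guarantee.** Define
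$$
\Gamma_\lambda(\mathbf w)=c'\hat d(\rho_{\mathbf w})+2\lambda b'\hat e(\rho_{\mathbf w})+2\Big(\frac{c'}{m_tc}+\frac{\lambda b'}{m_sb}\Big)\Big(\|\mathbf w\|^2+\ln\frac2\delta\Big).
$$
When $\bar\eta=0$, their Corollary 8 reads $R_{\mathcal T}(h_{\mathbf w})\le\Gamma_{\beta_\infty}(\mathbf w)$. Minimizing $\Gamma_\lambda$ is the DALC problem with both weights determined by $\lambda$, $b$ and $c$. An oracle who knows $\beta_\infty$ thus obtains the guarantee $\Gamma^*=\min_{\mathbf w}\Gamma_{\beta_\infty}(\mathbf w)$.

**Corollary 10.** *Let the candidates be minimizers $\mathbf w_\lambda$ of $\Gamma_\lambda$ for $\lambda\in\{1,1+\frac1m,\dots,m\}$. Run the rule of Section 6 in Regime III. If $\bar\eta=0$ and $\beta_\infty<\infty$, then with probability at least $1-2\delta$,*
$$
\mathbf E_{\mathbf w\sim\hat\nu}R_{\mathcal T}(h_{\mathbf w})\le\Gamma^*+O\left(\sqrt{\frac{\Gamma^*\beta_\infty\ln(m/\delta)}{m}}+\frac{\beta_\infty\ln(m/\delta)}{m}\right),
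$$
*with an absolute implied constant.*

*Proof.* We have $\beta_\infty\ge1$. We may assume $\beta_\infty\le m$ and $\Gamma^*\le1$, since the claim is otherwise trivial. Choose a grid value $\lambda\in[\beta_\infty,(1+\frac1m)\beta_\infty]$. The function $\Gamma_\lambda$ is affine in $\lambda$ with nonnegative coefficients. On the event (8), we therefore have
$$
2U_{\beta_\infty}(\rho_{\mathbf w_\lambda})\le\Gamma_\lambda(\mathbf w_\lambda)\le(1+\tfrac1m)\,\Gamma^* .
$$
Apply Theorem 9 conditionally on the training data, with $\beta=\beta_\infty$ and $N\le m^2$. ∎

Exact minimization serves only to compare with $\Gamma^*$. Theorem 9 applies equally to the local minima found by gradient descent, and then competes with the best bound among them.

## 8. Conclusion

The divergence in the bound of Germain et al. cannot be identified without target labels, but little is lost by not knowing it. A randomized choice among candidate posteriors loses exactly $16/15$ for the Gibbs risk in the setting of DALC, and $(1+\sqrt2)/2$ when the mass outside the source support is also unknown. For majority votes it keeps the oracle's constant.

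These are oracle inequalities: they do not reveal the numerical value of the target risk. The selection rule was designed for its analysis, and we have not evaluated it experimentally. Three questions remain open: the exact price of a deterministic choice, the exact price for one fixed finite $q$, and whether $\bar\eta$ can be replaced by $\eta$ in Corollary 4.

## Supplementary Material: Proof of Lemma 5

### A. Common reduction

Put
$$
r=\frac{1-s}{s},\qquad\xi=\frac{\tau-s}{1-s}\in[0,1],\qquad\bar\xi=\int\xi,\qquad c=p(1-p)+\gamma e_s(p)+(1-\gamma)_+ .
$$
The set $P=\{\gamma<1\}$ is an initial interval of $[0,1]$, possibly empty. On $P$, the function $\xi=1-\gamma$ is nonincreasing. Off $P$, the function $\xi$ is nondecreasing.

We use the identity $\ell(\tau,p)=p(1-p)+e_\tau(p)$.

* On $P$, we have $\gamma s=\tau-\xi$ and $\gamma(1-s)=1-\tau$. Hence $c=\ell(\tau,p)+\xi(2p-p^2)\ge\ell(\tau,p)+\xi p$.
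* Off $P$, we have $\gamma\ge\tau/s=1+r\xi$. Hence $c\ge\ell(\tau,p)+r\xi p^2$.

In Regimes I and II, let $\psi=1-\omega/C$. This is $\frac18\mathrm I_{[0,1/2]}$ in Regime I and $\mathrm I_{[0,\kappa]}$ in Regime II. Its integral $1-1/C$ equals $1/16$ and $\kappa$, respectively. Expanding $\ell$ gives
$$
\frac1C\,\ell(\bar\tau,\bar f)-\int c\ \le\ J-\Big(1-\frac1C\Big)\bar\tau,\qquad J=\int H,
$$
where
$$
H=p\big[2(\tau-\bar\tau)+\psi\,(2\bar\tau-1)\big]-\begin{cases}\xi p&\text{on }P,\\ r\xi p^2&\text{off }P.\end{cases}
$$
Define
$$
A=1-\bar\tau=(1-s)(1-\bar\xi),\qquad B=A/r=s(1-\bar\xi),\qquad V=\bar\tau-s=(1-s)\bar\xi .
$$
Then $B+\bar\xi=\bar\tau$, and
$$
\tau-\bar\tau=A\xi-V(1-\xi),\qquad2Ap-rp^2\le AB. \tag{9}
$$

### B. Regime I

We may assume $P=\emptyset$. Indeed, replacing $\gamma$ by $\max(\gamma,1)$ changes $\ell(\bar\tau,\bar f)$ by at most $\int(1-\gamma)_+$. It increases $C\int\gamma e_s(p)$ by at most $C\int(1-\gamma)_+$. The term with $M=1+C$ pays for both changes.

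It remains to prove $J\le\bar\tau/16$, with $\xi$ nondecreasing. Put $D=2\bar\tau-1$, $z=D/16$ and $a=\int_0^{1/2}\xi\le\bar\xi/2$. By (9),
$$
H=\xi\,(2Ap-rp^2)+2p\big[z\,\mathrm I_{[0,1/2]}-V(1-\xi)\big].
$$
In particular, $H\le AB\xi$ on $(\frac12,1]$. From $B+\bar\xi=\bar\tau$ and $4A\bar\tau=1-D^2$, we get
$$
\frac{\bar\tau}{16}-AB\bar\xi=\frac{\bar\tau D^2}{16}+\frac A4(\bar\tau-2\bar\xi)^2\ge0. \tag{10}
$$

*Case 1: $z\le V(1-\xi)$ throughout $[0,\frac12]$.* Then $J\le AB\bar\xi$, and (10) concludes. This case includes $z\le0$.

*Case 2: $z\ge V$.* On $[0,\frac12]$ the bracket in $H$ is nonnegative, and we use $p\le1$. Since $V(1-2a)\ge V(1-\bar\xi)=A\bar\xi$ and $B\le1$,
$$
J\le AB\bar\xi+z-V(1-2a)\le z\le\bar\tau/16 .
$$

*Case 3: $0<z<V$.* On $[0,\frac12]$ we have $z-V(1-\xi)\le z\xi$. Also $z/r\le V/r\le\bar\xi$. Thus, on this interval,
$$
H\le\xi\,(A+z)^2/r\le\xi\,\big[AB+z(2B+\bar\xi)\big].
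$$
Since $a(2B+\bar\xi)\le(B+\bar\xi)^2/2$, we get $J\le AB\bar\xi+z\bar\tau^2/2$. By (10),
$$
J-\frac{\bar\tau}{16}\le\frac{\bar\tau}{16}\,D\Big(\frac{\bar\tau}2-D\Big)-\frac A4(\bar\tau-2\bar\xi)^2. \tag{11}
$$
If $\bar\tau\ge2/3$, then $D\ge\bar\tau/2$ and the right side is nonpositive.

Otherwise $1/2<\bar\tau<2/3$, so $A>1/3$ and $z<1/48$. The first term on the right of (11) is at most $\bar\tau^3/256<1/864$. If $|\bar\tau-2\bar\xi|\ge1/8$, the subtracted term exceeds $1/768$, and we are done.

In the remaining situation, $3/16<\bar\xi<19/48$. The concave function $u(1-2u)$ exceeds $1/16$ at both endpoints, so $\bar\xi(1-2\bar\xi)>1/16$. By monotonicity, $\xi\le2\bar\xi$ on $[0,\frac12]$. On that interval,
$$
V(1-\xi)\ge A\bar\xi(1-2\bar\xi)>\tfrac1{48}>z,
$$
so Case 1 applies.

### C. Regime II

Here $M=C$, so it suffices to prove $J\le\kappa\bar\tau$. Put $\xi_1=\int_P\xi$ and $\xi_2=\bar\xi-\xi_1$. We split $[0,1]$ into three parts.

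*On $[0,\kappa]$.* The bracket in $H$ equals $2\tau-1=(2s-1)+2(1-s)\xi$. At points of $P$, we get $H=p(2s-1)(1-\xi)\le(2s-1)_+$. At the other points, maximizing the quadratic in $p$ gives $H\le(2s-1)_++s(1-s)\xi$. The function $\xi\,\mathrm I_{P^c}$ is nondecreasing, so its integral over $[0,\kappa]$ is at most $\kappa\xi_2$. This part contributes at most
$$
\kappa(2s-1)_++\kappa(1-s)\xi_2 .
$$

*On $(\kappa,1]\setminus P$.* By (9), $H\le AB\xi$. Since $4/27<\kappa$, this part contributes at most
$$
s(1-s)(1-\xi_2)^2\xi_2\le\tfrac4{27}\,s(1-s)\le\kappa\min(s,1-s).
$$

*On $(\kappa,1]\cap P$.* Here $H=p\,[2(1-s)(\xi-\bar\xi)-\xi]\le(1-s)(\xi-2\xi_1)_+$. If the last expression is positive anywhere on this part, it is positive on an interval with endpoints $\kappa$ and $u$, and zero on the rest. Since $\xi$ is nonincreasing on $P$, we have $\int_\kappa^u\xi\le(1-\kappa/u)\xi_1$. This part contributes at most
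$$
(1-s)\,\xi_1\Big(1-\frac\kappa u-2u+2\kappa\Big)\le(1-s)\,\xi_1\big(1-\sqrt{2\kappa}\big)^2=\kappa(1-s)\,\xi_1 .
$$

Since $(2s-1)_++\min(s,1-s)=s$, the three contributions add up to at most $\kappa\,(s+(1-s)\bar\xi)=\kappa\bar\tau$.

### D. Regime III

The function $\ell$ is $1$-Lipschitz in its first argument and affine in its second. Since $\omega=1$ and $\tau\ge s$, it suffices to prove the pointwise inequality
$$
\ell(s,f)+\tau-s\le2c. \tag{12}
$$
Note that $c=\ell(s,p)+(\gamma-1)e_s(p)+(1-\gamma)_+\ge\ell(s,p)$.

Suppose $s\ge\frac12$. If $f=1$, the left side of (12) is at most $2(1-s)\le2\ell(s,p)$. If $f=0$, it equals $\tau\le1$, while $p\le\frac12$ gives $\ell(s,p)\ge\frac12$.

Suppose $s<\frac12$. Admissibility gives $|f-y|\le2|p-y|$ for both labels, so $\ell(s,f)\le2\ell(s,p)$. For $\gamma\ge1$, the bound $e_s(p)\ge s(1-s)\ge s/2$ gives
$$
\tau-s\le(\gamma-1)s\le2(\gamma-1)e_s(p),
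$$
which proves (12). For $\gamma\in[0,1]$, both sides of (12) are affine in $\gamma$. The endpoint $\gamma=1$ has just been treated. At $\gamma=0$, the left side is at most $2$ and $c\ge1$. ∎
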